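# Mixed precision hierarchical matrices with depth-independent error and near-optimal storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank factors of a hierarchical matrix need not be stored in working precision. For hybrid hierarchical matrices, Khan and Carson gave a precision rule whose Frobenius norm error bound exceeds the target accuracy by a factor growing like the square root of the tree depth. We construct a representation with the same blocks and rank bounds for which this factor is $1+\gamma$, for any chosen $\gamma>0$, and which simultaneously meets a prescribed tolerance in the spectral norm. On a perfectly balanced tree with fixed leaf size and rank, an average of $\log_2(1/\epsilon)+O(1)$ bits per factor entry gives relative rounding error $\epsilon$ in both norms, at every depth. A lower bound valid for all encodings shows that our bit count is essentially optimal for every distribution of block singular values. The construction passes rounding errors from fine blocks to coarse blocks. We show that such coupling is necessary: in the spectral norm, encoding the blocks separately costs $\frac12\log_2L-O(1)$ additional bits per entry on a tree of depth $L$.

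## 1. Introduction

Integral equations, kernel methods and particle simulations lead to dense matrices that are too large to store entry by entry. Hierarchical matrices [15] partition such a matrix by means of a cluster tree and replace most blocks by low-rank factors. These factors already carry a truncation error, so it is natural to ask how few bits they need.

Khan and Carson [16] studied this question for $\mathcal H_h$-matrices. This format uses standard admissibility down to a switching level $\ell$ of a $2^d$-tree of depth $L$, and weak admissibility below it. Let $\widetilde H$ approximate $H$ with block-wise accuracy $\epsilon$. Their main result [16, Theorem 4.3] states that if each block $b$ of level $l$ is stored with unit roundoff $u_b\le \epsilon2^{-dl/2}\|\widetilde H\|/\|\widetilde H_b\|$, then, to first order and in the Frobenius norm,

$$
\|H-\widehat H\|\lesssim\Big(2\sqrt{\ell C'+C''+(L-\ell)C'''}+1\Big)\epsilon\|H\|. \tag{1.1}
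$$

Here $C',C'',C'''$ bound the numbers of blocks per cluster. In their three-dimensional experiments with $L=4$, the factor is about $50$.

One can reduce this factor by tightening every $u_b$, but (1.1) does not say how many bits a given accuracy requires. It also says little about the spectral norm, which governs matrix–vector products and linear systems, because $\|H\|$ can be as large as $\sqrt N\|H\|_2$. The spectral norm is the harder case, since errors from all $L$ levels can act on the same vector and reinforce one another.

Several other works treat reduced precision in rank-structured formats. Carson, Chen and Liu [6] proved the precursor of (1.1) for HODLR matrices. Amestoy et al. [1] and Kriemann [17] give each singular vector a precision determined by its singular value. Bradley [4] distributes a global Frobenius tolerance among the blocks. Most recently, Carson, Chen and Khan [5] store the factors as scaled integer vectors with adaptive bitwidths. Their guarantee is in the entrywise maximum norm, where errors of different blocks do not accumulate. Once the tolerances are fixed, all of these methods process each block on its own.

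We obtain three results.

1. We replace the factor in (1.1) by $1+\gamma$, with no neglected terms, and add a spectral norm guarantee for the same stored matrix (Theorem 4.1). The bit count is explicit, and the construction takes quasi-linear time when the ranks and the depth are polylogarithmic.
2. We prove a lower bound for arbitrary encodings that matches this bit count up to the additive terms specified in Section 5.1 (Theorem 5.1).
3. We prove that no deterministic block-by-block encoding attains the same spectral accuracy with this many bits as $L\to\infty$ (Theorem 5.2).

Several ingredients are borrowed. The grading by singular values comes from [1, 17], and the Frobenius part of our rule is a form of reverse water-filling [9]. Rounding with triangular error feedback is Babai's nearest plane method [3], known in neural network quantization as GPTQ [8, 13]. It is combined with stochastic rounding in [7], and with step sizes read from a Cholesky diagonal in [18]. We also use matrix multiplicative weights with random projections [2]. The new ingredient is a determinant inequality on trees (Lemma 3.1), which shows that feedback *between levels* removes the dependence on $L$ at a bounded cost per entry.

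Section 2 fixes the format, Section 3 develops the feedback scheme, and Section 4 proves the main theorem. Section 5 contains the lower bounds and Section 6 concludes. Two proofs are deferred to appendices.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\preceq$ for the semidefinite order, and $\mathrm{Id}$ for the identity. Further, $\langle X,Y\rangle=\operatorname{tr}X^TY$ and $\log_2^+x=\log_2\max\{x,1\}$. We analyze the error caused by storage, and take the encoder's arithmetic to be exact.

## 2. Hierarchical matrices

### 2.1. Tree construction and hybrid admissibility

Consider $N\ge3$ points in $[0,1)^d$. The boxes of level $l\le L$ are the half-open dyadic cubes of side $2^{-l}$, and a cluster is the set of indices of the points in a box. The tree is *perfectly balanced* if every cluster of level $l$ has $N2^{-dl}$ elements. Two boxes of one level are *separated* if their diameter is at most $\eta$ times their distance.

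Following [16], a pair of boxes of level $l$ gives an admissible block in three cases:

- $l\le\ell$, the boxes are separated, and their parents are not;
- $l=\ell$, and the boxes are distinct and not separated;
- $l>\ell$, and the boxes are distinct siblings.

The remaining blocks are dense, and we leave them unchanged. The choice $\ell=0$ gives HODLR matrices. The choice $\ell=L$, with the blocks of the second kind kept dense, gives standard $\mathcal H$-matrices. Our results cover both.

An $\mathcal H_h(p,\epsilon)$ representation $\widetilde H$ of $H\in\mathbb R^{N\times N}$ replaces each admissible block $H_b$, where $b=I_b\times J_b$, by a matrix of rank at most $p_b\le \min\{p,|I_b|,|J_b|\}$ with $\|H_b-\widetilde H_b\|\le\epsilon\|H_b\|$. Summing squares gives $\|H-\widetilde H\|\le\epsilon\|H\|$. We write the singular value decompositions as

$$
\widetilde H_b=\sum_{k=1}^{p_b}\sigma_{b,k}U_{b,k}V_{b,k}^T
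$$

and call $c=(b,k)$ a *term*. A term inherits all notation from its block, so that $I_c=I_b$, for example. Vectors are extended by zero to $\mathbb R^N$. Put

$$
m_b=|I_b|,\qquad n_b=|J_b|,\qquad s_b=m_b+n_b,\qquad S=\sum_cs_c .
$$

Thus $S$ is the number of factor entries, which we assume to be positive. Let $P$ be the least integer such that every index lies in $I_c$ for at most $P$ terms and in $J_c$ for at most $P$ terms.

### 2.2. Enclosing sets

A family of sets is *laminar* if any two members are nested or disjoint. The next lemma is the familiar one-third shift of dyadic grids.

**Lemma 2.1.** *There are $g\le2^d$ laminar families of index sets such that, for every admissible block $b$, one of the families contains a set $Q_b\supseteq I_b\cup J_b$. On a perfectly balanced tree, $|Q_b|\le(6\Lambda+2)^dm_b$, where $\Lambda=4+2\sqrt d/\eta$.*

*Proof.* For each $\omega\in\{0,1/3\}^d$, take the full index set and the index sets of the cubes $\omega+2^{-j}(z+[0,1)^d)$ with $j\ge0$ and $z\in\mathbb Z^d$. This family is laminar.

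In all three cases of admissibility, the two boxes of a level-$l$ block lie in a cube of side $\Lambda2^{-l}$. Let $j$ be the largest integer with $2^{-j}>3\Lambda2^{-l}$. If $j<0$, let $Q_b$ be the full set. Otherwise the grids $2^{-j}\mathbb Z$ and $1/3+2^{-j}\mathbb Z$ are at distance $2^{-j}/3$, so an interval of length $\Lambda2^{-l}$ misses one of them. Choosing the shift in each coordinate gives an enclosing cube of side $2^{-j}$.

In either case the points of $Q_b$ lie in a cube of side at most $6\Lambda2^{-l}$. Such a cube meets at most $(6\Lambda+2)^d$ boxes of level $l$. ∎

The proof also shows that a box belongs to a number of blocks bounded in terms of $d$ and $\eta$. Hence $P=O(pL)$. We define the weights

$$
w_b=\max\{\,g|Q_b|,\ 8P(2+\ln N)^2\,\}. \tag{2.1}
$$

### 2.3. Storage format

As in [5], we store scaled integer vectors:

$$
\widehat H_b=\sum_{k=1}^{p_b}2^{j_{b,k}}\,\widehat U_{b,k}\widehat V_{b,k}^T,\qquad \widehat U_c\in\mathbb Z^{I_c},\quad \widehat V_c\in\mathbb Z^{J_c},\quad j_c\in\mathbb Z. \tag{2.2}
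$$

The vectors are written in the Golomb–Rice code [14], so that a few large entries do not force a wide format on the others.

**Lemma 2.2.** *A vector $z\in\mathbb Z^m$ can be stored in at most $m\big(\log_2^+(\|z\|/\sqrt m)+3\big)$ bits, given one integer parameter.*

*Proof.* Let $a=\|z\|/\sqrt m$ and $r=\lfloor\log_2^+a\rfloor$. For each entry, store the sign, the $r$ lowest bits of $|z_i|$, and $\lfloor|z_i|/2^r\rfloor$ in unary with a stop bit. Since $\sum_i|z_i|\le ma$, this takes at most $m(r+2+a2^{-r})$ bits. The claim is immediate for $a<1$. For $a\ge1$ it follows from $2^x\le1+x$ on $[0,1]$. ∎

Let $\operatorname{bits}(\widehat H)$ be the total length of the codes of the vectors in (2.2). The exponent and the two code parameters of each term are accounted for in Remark 4.4.

## 3. Error feedback across levels

We first round one factor of each term while holding the other fixed. For every term $c$, we are given a vector $x_c$ supported on $I_c$, a vector $y_c$ supported on $J_c$, and a nominal step $\delta_c>0$. We assume that, for some $\nu>0$,

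$$
\|y_c\|\le1,\qquad \delta_c^2\le\nu^2/w_c . \tag{3.1}
$$

Replacing $x_c$ by $\widehat x_c=x_c+e_c$ causes the error $E=\sum_ce_cy_c^T$. If the $y_c$ are constant on their supports and the entries are rounded independently, then $\|E\mathbf 1\|/\|\mathbf 1\|$ can be of order $\nu\sqrt L$. Our aim is $\|E\|_2=O(\nu)$.

Order the terms by level, coarsest first, breaking ties in a fixed way. Let $\mathcal R_i=\{c:i\in I_c\}$, and let $A_i$ be the matrix with columns $a_c=\delta_cy_c$ for $c\in\mathcal R_i$, in this order. Put $S_1=\sum_cm_c=\sum_i|\mathcal R_i|$.

### 3.1. A determinant inequality

**Lemma 3.1.** *For every $N\times N$ matrix $W\succeq0$,*

$$
f(W):=\sum_{i=1}^N\ln\det(\mathrm{Id}+A_i^TWA_i)\le2\nu\sqrt{S_1\operatorname{tr}W}. \tag{3.2}
$$

The proof is an induction over scales with a concave potential, in the manner of Bellman function proofs of Carleson embedding theorems; see [10] for a matrix embedding theorem.

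*Proof.* For $X\succeq0$ let $\phi(X)=\ln\det(\mathrm{Id}+W^{1/2}XW^{1/2})$, so that $f(W)=\sum_i\phi(A_iA_i^T)$. The function $\phi$ is monotone, concave and subadditive on positive semidefinite matrices.

Let $\Pi_Q$ be the coordinate projector onto $Q$. If $X\succeq\kappa\Pi_Q$ with $\kappa>0$, and $Z\succeq0$ is supported on $Q\times Q$, then

$$
\phi(X+Z)\le\phi(X)+\kappa^{-1}\operatorname{tr}Z. \tag{3.3}
$$

Indeed, with $F=W^{1/2}\Pi_Q$, concavity bounds the increment by

$$
\operatorname{tr}\big[(\mathrm{Id}+W^{1/2}XW^{1/2})^{-1}FZF^T\big]\le\operatorname{tr}\big[F^T(\mathrm{Id}+\kappa FF^T)^{-1}FZ\big],
$$

and $F^T(\mathrm{Id}+\kappa FF^T)^{-1}F\preceq\kappa^{-1}\mathrm{Id}$.

Suppose first that all $Q_c$ belong to one laminar family. Add the full set and the singletons, and discard the empty set. The family becomes a tree in which every set other than a singleton is the disjoint union of its children. Fix $\beta>0$ and define

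$$
X_Q=\frac{\beta}{|Q|}\Pi_Q+\sum_{c:\,Q_c\supsetneq Q}\frac{|I_c\cap Q|}{|Q|}a_ca_c^T,\qquad
Z_Q=\sum_{c:\,Q_c=Q}\frac{m_c}{|Q|}a_ca_c^T .
$$

Since $I_c\subseteq Q_c$, the children $Q'$ of $Q$ satisfy

$$
\sum_{Q'}|Q'|X_{Q'}=|Q|(X_Q+Z_Q).
$$

Since $J_c\subseteq Q_c$, the matrix $Z_Q$ is supported on $Q\times Q$. Jensen's inequality and (3.3) therefore give

$$
\sum_{Q'}|Q'|\phi(X_{Q'})\le|Q|\phi(X_Q)+\beta^{-1}|Q|^2\operatorname{tr}Z_Q .
$$

At a leaf $Q=\{i\}$ we have $A_iA_i^T\preceq X_Q+Z_Q$, and hence $\phi(A_iA_i^T)\le\phi(X_Q)+\beta^{-1}\operatorname{tr}Z_Q$. At the root, $|Q|\phi(X_Q)=N\phi(\beta\,\mathrm{Id}/N)\le\beta\operatorname{tr}W$. Summing over the tree yields

$$
f(W)\le\beta\operatorname{tr}W+\beta^{-1}\sum_c|Q_c|\,m_c\|a_c\|^2 .
$$

In general, split the terms among the $g$ families and use subadditivity. By (2.1) and (3.1), $|Q_c|\|a_c\|^2\le\nu^2/g$. Thus $f(W)\le g\beta\operatorname{tr}W+\nu^2S_1/(g\beta)$, and minimizing over $\beta$ proves (3.2). ∎

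### 3.2. Feedback filters

**Definition 3.2.** A *filter* is a family $T=(T_i)$ of upper triangular matrices, with $T_i$ indexed by $\mathcal R_i$, such that:

1. $\|T_i\|_2\le1$ for all $i$;
2. the diagonal entry $\theta_c=(T_i)_{cc}$ is positive and is the same for all $i\in I_c$;
3. $\sum_cm_c\ln(1/\theta_c)\le S_1/2$.

We put $G(T)=\sum_iA_iT_iT_i^TA_i^T$.

The second condition lets all entries of a vector share one step. The third bounds the number of extra bits. The matrix $G(T)$ will control the covariance of the error.

**Lemma 3.3.** *For every nonzero $X\succeq0$ there is a filter with $\langle X,G(T)\rangle\le4\nu^2\operatorname{tr}X$.*

*Proof.* Let $W$ be the multiple of $X$ with trace $S_1/(4\nu^2)$. Lemma 3.1 gives $f(W)\le S_1$. Take the Cholesky factorizations $\mathrm{Id}+A_i^TWA_i=R_i^TR_i$ and set $T_i=R_i^{-1}$. Then $\|T_i\|_2\le1$.

Let $i\in I_c$, and let $c'$ precede $c$. Because clusters are nested, $c'\in\mathcal R_i$ if and only if $I_{c'}\supseteq I_c$. Hence the leading submatrix of $\mathrm{Id}+A_i^TWA_i$ ending at $c$ does not depend on $i\in I_c$, and neither does $\theta_c=1/(R_i)_{cc}$. Moreover $\sum_cm_c\ln(1/\theta_c)=f(W)/2\le S_1/2$. So $T$ is a filter.

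Finally, apply $t/(1+t)\le\ln(1+t)$ to the eigenvalues of $A_i^TWA_i$. This gives $\langle W,G(T)\rangle\le f(W)\le S_1=4\nu^2\operatorname{tr}W$. ∎

Averaging such filters gives one that is good in all directions at once.

**Lemma 3.4.** *A random filter with $\mathbb E\|G(T)\|_2\le16\nu^2$ can be computed in $O(NP^5\log^3N)$ arithmetic operations.*

*Proof.* See Appendix A. ∎

### 3.3. Rounding one factor

Let $\operatorname{sr}_h(t)$ denote stochastic rounding of $t$ to one of the neighboring points of $h\mathbb Z$, with mean $t$. Fix a filter and steps $0<h_c\le\delta_c\theta_c$. Independently for each $i$, run through $c\in\mathcal R_i$ from the last term to the first, and set

$$
\bar x=x_c(i)+\delta_c\sum_{c'\text{ after }c}(T_i)_{cc'}\zeta_i(c'),\qquad
\widehat x_c(i)=\operatorname{sr}_{h_c}(\bar x),\qquad
\zeta_i(c)=\frac{\widehat x_c(i)-\bar x}{\delta_c\theta_c}. \tag{3.4}
$$

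We use the following result of Tropp [19, Theorem 5.1(1)]. For independent positive semidefinite $N\times N$ random matrices $Y_i$,

$$
\Big(\mathbb E\Big\|\sum_iY_i\Big\|_2\Big)^{1/2}\le\Big\|\sum_i\mathbb EY_i\Big\|_2^{1/2}+\Big(4(1+2\lceil\ln N\rceil)\,\mathbb E\max_i\|Y_i\|_2\Big)^{1/2}. \tag{3.5}
$$

**Lemma 3.5.** *For a fixed filter, the procedure (3.4) has the following properties.*

*(a) Every outcome satisfies $\sum_c\|e_c\|^2/\delta_c^2\le S_1$.*

*(b) $\mathbb EE=0$ and $\mathbb E\|E\|^2\le\frac14\sum_cm_c\delta_c^2$.*

*(c) $(\mathbb E\|E\|_2^2)^{1/2}\le\frac12\|G(T)\|_2^{1/2}+\nu$.*

*Parts (a) and (b) do not need the bound on $\delta_c$ in (3.1).*

*Proof.* By (3.4), $e_c(i)/\delta_c=(T_i\zeta_i)_c$. Thus row $i$ of $E$, written as a column, is $E_i=A_iT_i\zeta_i$. Given the previously computed entries, $\zeta_i(c)$ has mean zero and lies in an interval of length at most one. In particular $\|T_i\zeta_i\|^2\le|\mathcal R_i|$, which proves (a).

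It also follows that $\mathbb E\zeta_i=0$ and $\mathbb E\zeta_i\zeta_i^T\preceq\frac14\mathrm{Id}$. Therefore

$$
\mathbb EE_iE_i^T\preceq\Sigma_i:=\tfrac14A_iT_iT_i^TA_i^T,\qquad \operatorname{tr}\Sigma_i\le\tfrac14\sum_{c\in\mathcal R_i}\delta_c^2 .
$$

This proves (b).

For (c), note that (2.1) and (3.1) give $\operatorname{tr}\Sigma_i\le\mu:=\nu^2/(32(2+\ln N)^2)$. Hoeffding's lemma, applied to one entry at a time, gives $\mathbb E\exp(z^TE_i)\le\exp(z^T\Sigma_iz/2)$ for all $z$. Averaging over a centered Gaussian $z$ with covariance $(2\mu)^{-1}\mathrm{Id}$, we obtain

$$
\mathbb E\exp\frac{\|E_i\|^2}{4\mu}\le\det\Big(\mathrm{Id}-\frac{\Sigma_i}{2\mu}\Big)^{-1/2}\le\Big(1-\frac{\operatorname{tr}\Sigma_i}{2\mu}\Big)^{-1/2}\le\sqrt2 .
$$

By Jensen's inequality,

$$
\mathbb E\max_i\|E_i\|^2\le4\mu\ln(\sqrt2N)\le\frac{\nu^2}{8(2+\ln N)} .
$$

Now apply (3.5) to $E^TE=\sum_iE_iE_i^T$, using $\sum_i\Sigma_i=G(T)/4$ and $4(1+2\lceil\ln N\rceil)\le8(2+\ln N)$. ∎

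## 4. Adaptive mixed precision $\mathcal H_h$-matrices

### 4.1. The representation

Let $\alpha,\lambda\in(0,\infty]$, not both infinite, be the tolerances for the rounding error in the Frobenius and spectral norms. Our precision rule is

$$
\tau_b=\min\Big\{\alpha\sqrt{\frac{s_b}{S}},\ \frac{\lambda}{12}\sqrt{\frac{s_b}{w_b}}\Big\},\qquad t_c=\log_2^+\frac{\sigma_c}{\tau_c}. \tag{4.1}
$$

**Algorithm 1.** Set $\nu=\lambda/12$, $\delta_c=\tau_c/\sqrt{s_c}$ and $\rho_c=\max\{\sigma_c,\tau_c\}$. Filters are computed by Lemma 3.4. If $\lambda=\infty$, take $T_i=\mathrm{Id}$ instead.

1. *Right factors.* Exchange the roles of $I_c$ and $J_c$, and take $x_c=\rho_cV_c$ and $y_c=(\sigma_c/\rho_c)U_c$. Compute a filter, with diagonal $\theta_c$. Apply (3.4) with $h_c=\delta_c\theta_c$ to obtain $\widehat x_c=x_c+e_c$.
2. *Left factors.* Put $\rho_c'=\rho_c+\|e_c\|$, $x_c'=(\sigma_c\rho_c'/\rho_c)U_c$ and $y_c'=\widehat x_c/\rho_c'$. Compute a filter for these data, with diagonal $\theta_c'$. Choose $h_c'\in(\delta_c\theta_c'/2,\ \delta_c\theta_c']$ so that $h_ch_c'/\rho_c'=2^{j_c}$ for an integer $j_c$. Apply (3.4) to obtain $\widehat x_c'=x_c'+e_c'$.
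3. *Output.* Store $\widehat U_c=\widehat x_c'/h_c'$, $\widehat V_c=\widehat x_c/h_c$ and $j_c$.

The filters are then discarded. A product with $\widehat H$ is an ordinary hierarchical matrix–vector product with the factors (2.2).

### 4.2. Error analysis

**Theorem 4.1** (Global error and storage). *Let $\widetilde H$ be an $\mathcal H_h(p,\epsilon)$ representation of $H$, for any point set and any $d,\eta,\ell,L$. In $O(NP^5\log^3N)$ arithmetic operations, Algorithm 1 turns the block singular value decompositions into a matrix $\widehat H$ of the form (2.2). Every outcome satisfies*

$$
\operatorname{bits}(\widehat H)\le\sum_cs_ct_c+7S, \tag{4.2}
$$

*and*

$$
\mathbb E\widehat H=\widetilde H,\qquad \mathbb E\|\widehat H-\widetilde H\|^2\le\frac{\alpha^2}4,\qquad \mathbb E\|\widehat H-\widetilde H\|_2^2\le\frac{\lambda^2}4 . \tag{4.3}
$$

*In particular, if $\alpha=\gamma\epsilon\|H\|$, then with probability at least $1/2$,*

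$$
\|H-\widehat H\|\le(1+\gamma)\,\epsilon\|H\|\qquad\text{and}\qquad\|H-\widehat H\|_2\le\|H-\widetilde H\|_2+\lambda. \tag{4.4}
$$

*Proof.* Both stages satisfy (3.1), and the operation count is dominated by Lemma 3.4.

*Error.* Each stored term equals

$$
\widehat x_c'y_c'^T=\sigma_cU_cV_c^T+y_ce_c^T+e_c'y_c'^T .
$$

Hence $\widehat H-\widetilde H=E^T+E'$ exactly, where $E$ and $E'$ are the error matrices of the two stages. By Lemma 3.5(b), $E$ has mean zero, and $E'$ has mean zero given the first stage. So $\widehat H$ is unbiased, and

$$
\mathbb E\|\widehat H-\widetilde H\|^2=\mathbb E\|E\|^2+\mathbb E\|E'\|^2\le\tfrac14\sum_cs_c\delta_c^2\le\alpha^2/4 .
$$

By Lemmas 3.4 and 3.5(c) and Minkowski's inequality, each of $\|E\|_2$ and $\|E'\|_2$ has root mean square at most $3\nu$. Since $6\nu=\lambda/2$, this proves (4.3). By Markov's inequality, each tolerance is exceeded with probability at most $1/4$. The triangle inequality then gives (4.4).

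*Storage.* Put $\kappa_c=(\|e_c\|+\|e_c'\|)/\tau_c$. Both $\|\widehat x_c\|$ and $\|\widehat x_c'\|$ are at most

$$
\rho_c(1+\kappa_c)=2^{t_c}\delta_c\sqrt{s_c}\,(1+\kappa_c).
$$

By Lemma 2.2, term $c$ therefore takes at most

$$
s_c\big(t_c+\log_2(1+\kappa_c)+4\big)+\frac{n_c}2\log_2\frac{s_c}{n_c}+\frac{m_c}2\log_2\frac{s_c}{m_c}+n_c\log_2\frac1{\theta_c}+m_c\log_2\frac1{\theta_c'}
$$

bits. The second and third summands together are at most $s_c/2$. By Definition 3.2, the last two sum over $c$ to at most $S/(2\ln2)$. Lemma 3.5(a) gives $\sum_cs_c\kappa_c^2\le2S$, so Jensen's inequality yields

$$
\sum_cs_c\log_2(1+\kappa_c)\le S\log_2(1+\sqrt2).
$$

Since $4+\frac12+\frac1{2\ln2}+\log_2(1+\sqrt2)<7$, we obtain (4.2). ∎

#### Special cases

To compare with the lower bounds, define

$$
\tau_b^*=\min\{\alpha\sqrt{s_b/S},\ \lambda\},\qquad t_c^*=\log_2^+(\sigma_c/\tau_c^*).
$$

Here every block is granted the *whole* spectral tolerance $\lambda$, as though no other block contributed any error. If only the Frobenius norm is constrained, then $t_c=t_c^*$ for every point set. With both constraints we have the following.

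**Corollary 4.2.** *On a perfectly balanced tree,*

$$
\operatorname{bits}(\widehat H)\le\sum_cs_ct_c^*+O\big(S+pN(\log\log N)^2\big), \tag{4.5}
$$

*with a constant depending only on $d$ and $\eta$. If $\alpha=\epsilon\|\widetilde H\|$ and $\lambda=\epsilon\|\widetilde H\|_2$ with $\epsilon\le1$, then $\sum_cs_ct_c^*\le S\log_2(1/\epsilon)+S/2$.*

In the usual regime $S\asymp pN\log N$, the remainder in (4.5) is $O(1)$ bits per entry.

*Proof.* Since $s_b\le2w_b$, we have $t_c\le t_c^*+\log_2(12\sqrt{w_c/s_c})$. Lemma 2.1 gives $g|Q_b|=O(s_b)$. The second entry of the maximum in (2.1) is at most $p\Gamma$, for some $\Gamma\ge2$ of order $\log^3N$.

On level $l$, all blocks have $s_b=s^{(l)}:=2N2^{-dl}$, and these numbers sum to $O(N)$. Consequently

$$
\sum_cs_c(t_c-t_c^*)\le O(S)+O(N)\sum_l\min\{p,s^{(l)}\}\log_2^+\frac{p\Gamma}{s^{(l)}} .
$$

The $s^{(l)}$ form a geometric sequence. The levels with $s^{(l)}\le p$ therefore contribute $O(p\log\Gamma)$ to the last sum. Only $O(\log\Gamma)$ other levels contribute, each at most $p\log_2\Gamma$. This proves (4.5).

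For the second claim, $\sigma_c\le\|\widetilde H\|_2$ implies

$$
t_c^*\le\log_2\frac1\epsilon+\frac12\log_2\Big(1+\frac{S\sigma_c^2}{s_c\|\widetilde H\|^2}\Big).
$$

Apply Jensen's inequality with weights $s_c/S$, and use $\sum_c\sigma_c^2\le\|\widetilde H\|^2$. ∎

**Remark 4.3** (Comparison with one precision per block). Let $\lambda=\infty$, and take any unit roundoffs $u_b\le1$ with $\sum_bu_b^2\|\widetilde H_b\|^2\le\alpha^2$. This includes the rule of [16], tightened until its analysis guarantees rounding error $\alpha$. We have

$$
t_c\le\log_2(1/u_c)+\tfrac12\log_2(1+u_c^2\sigma_c^2/\tau_c^2),
$$

so Jensen's inequality gives $\sum_cs_ct_c\le\sum_cs_c\log_2(1/u_c)+S/2$. Thus (4.2) exceeds the significand bits of any such rule by at most $7.5$ bits per entry, and it needs no exponent field per entry. It is much smaller when the singular values within blocks decay over many orders of magnitude, as in [1, 17].

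**Remark 4.4** (Headers). The two code parameters of term $c$, and $j_c-\lfloor\log_2\delta_c\rfloor$, have magnitude

$$
O\big(t_c+\log s_c+\log(1+\kappa_c)+\log(1/(\theta_c\theta_c'))\big).
$$

Write them in a code of logarithmic length [12]. By the estimates in the proof of Theorem 4.1, they take $O(S+\sum_c\log(1+t_c))$ bits in total.

## 5. Lower bounds on storage

### 5.1. Arbitrary encodings

Fix the blocks, the numbers $p_b$, and values $\sigma_{b,1}\ge\dots\ge\sigma_{b,p_b}\ge0$. Let $\mathcal K$ be the set of matrices with zero dense blocks in which each admissible block $b$ has rank at most $p_b$ and $k$th singular value at most $\sigma_{b,k}$. The bounds (4.2) and (4.5) hold throughout $\mathcal K$.

**Theorem 5.1.** *Suppose that a set of at most $2^B$ arbitrary matrices contains, for every $\widetilde H\in\mathcal K$, a matrix $Z$ with $\|\widetilde H-Z\|\le\alpha$ and $\|\widetilde H-Z\|_2\le\lambda$. Then*

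$$
B\ge\sum_c(s_c-2p_c)\,t_c^*-6S .
$$

*Proof.* We compare volumes. For a block $b$, let $r_b\le p_b$ count the $\sigma_{b,k}$ that exceed $\tau_b^*$, and let $\Sigma_b$ be the diagonal matrix of those values. Consider the blocks

$$
\widetilde H_b=\frac12\begin{pmatrix}\mathrm{Id}\\X_b\end{pmatrix}\Sigma_b\begin{pmatrix}\mathrm{Id}\\Y_b\end{pmatrix}^T,\qquad\|X_b\|_2\le1,\quad\|Y_b\|_2\le1,
$$

where $X_b$ and $Y_b$ have $r_b$ columns. The outer factors have norm at most $\sqrt2$, so the resulting matrices lie in $\mathcal K$. Project onto the entries of the submatrices $\frac12X_b\Sigma_b$ and $\frac12\Sigma_bY_b^T$. Block $b$ contributes $D_b=r_b(s_b-2r_b)$ coordinates, and $D=\sum_bD_b\le S$.

A standard Gaussian $m\times r$ matrix has expected spectral norm at most $\sqrt m+\sqrt r$ [11]. If $m+r\le s_b$, its norm is thus at most $\sqrt{8s_b}$ with probability at least $1/2$. Its density is at most $(2\pi)^{-mr/2}$. For $mr\ge1$, the spectral unit ball therefore has volume at least

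$$
\tfrac12\big(\pi/(4s_b)\big)^{mr/2}\ge\big(2/(5\sqrt{s_b})\big)^{mr}.
$$

Hence the projected family has volume at least

$$
\prod_b\prod_{k\le r_b}\Big(\frac{\sigma_{b,k}}{5\sqrt{s_b}}\Big)^{s_b-2r_b}. \tag{5.1}
$$

Suppose that $Z$ approximates $\widetilde H$, and let $z_b\in\mathbb R^{D_b}$ be the projection of $\widetilde H_b-Z_b$. Then $\sum_b\|z_b\|^2\le\alpha^2$. Also $\|z_b\|^2\le2r_b\lambda^2$, because $z_b$ consists of two matrices of rank at most $r_b$ and spectral norm at most $\lambda$. It follows that

$$
\sum_b\frac{s_b\|z_b\|^2}{(\tau_b^*)^2}\le\sum_b\|z_b\|^2\Big(\frac S{\alpha^2}+\frac{s_b}{\lambda^2}\Big)\le3S .
$$

The ball $\|z\|^2\le3S$ in $\mathbb R^D$ has volume at most $e^{S/2}\int e^{-\|z\|^2/6}dz\le(6\pi e)^{S/2}$. So each $Z$ covers a volume of at most $(6\pi e)^{S/2}\prod_b(\tau_b^*/\sqrt{s_b})^{D_b}$. Divide (5.1) by this quantity and use $5\sqrt{6\pi e}<2^6$. ∎

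For the Frobenius norm alone, the gap between Theorems 4.1 and 5.1 is $13S+2\sum_cp_ct_c^*$, for every point set. With both norms on a perfectly balanced tree, $13S$ is replaced by the remainder in (4.5). The term $2\sum_cp_ct_c^*$ reflects the redundancy of a two-factor representation. It concerns $2\sum_bp_b^2$ entries, which on a perfectly balanced tree is $O(pN)$, the size of a bounded number of levels.

### 5.2. Block-by-block encodings

Call an encoding *block-wise* if each block is mapped to a word of a prefix-free binary code by a measurable function of that block alone. The function and the code may depend on the position of the block and on the tolerance. The decoder may use all the words jointly.

**Theorem 5.2.** *Let $d=1$ and $\ell=0$, and let the tree be perfectly balanced with at least two points per leaf. Let $\mathcal K_1$ be the set of HODLR matrices with block ranks at most one, zero dense blocks and spectral norm at most one, so that $S=2NL$. A block-wise encoding with spectral error at most $\lambda\le1/4$ on $\mathcal K_1$ uses, on some member of $\mathcal K_1$, at least*

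$$
(S-2N)\Big(\log_2\frac1\lambda+\frac12\log_2L-12\Big)
$$

*bits.*

*Proof.* See Appendix B. ∎

For fixed leaf size, Corollary 4.2 with $\alpha=\infty$ stores every member of $\mathcal K_1$ in $S(\log_2(1/\lambda)+O(1))$ bits. At fixed accuracy, Algorithm 1 thus needs $O(N\log N)$ bits, headers included, whereas every block-wise encoding needs $\Omega(N\log N\log\log N)$.

## 6. Conclusion

We have shown that the factors of an $\mathcal H_h$-matrix can be rounded with Frobenius and spectral error bounds that do not grow with the depth, using close to the least possible number of bits. In the spectral norm this requires the blocks to be rounded jointly, although they are still stored and applied separately.

The results are theoretical. We have not optimized the constants or the power of $P$ in the construction cost, and the separation in Theorem 5.2 is asymptotic in $L$. Finding cheaper filters and measuring their effect at practical depths remain open tasks.

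## Appendix A. Proof of Lemma 3.4

We apply the method of [2] to Lemma 3.3.

*Preliminaries.* Filters form a convex set. For each $x$, the function $x^TG(T)x=\sum_i\|T_i^TA_i^Tx\|^2$ is convex in $T$. Moreover, every filter satisfies

$$
G(T)\preceq\sum_cm_ca_ca_c^T\preceq\nu^2\sum_cy_cy_c^T\preceq\nu^2P\,\mathrm{Id}. \tag{A.1}
$$

The last step uses $(y_c^Tx)^2\le\sum_{j\in J_c}x_j^2$.

Let $n=\lceil P\ln N\rceil$, and let $q$ be the Taylor polynomial of $e^{t/2}$ of degree $10n$. For $0\le t\le n$, the number $e^{-t/2}q(t)$ is the probability that a Poisson variable of mean $t/2$ is at most $10n$. By Markov's inequality it is at least $0.95$. Hence

$$
0.9\,e^t\le q(t)^2\le e^t\qquad(0\le t\le n). \tag{A.2}
$$

*The iteration.* Start with $B_1=0$. At step $j=1,\dots,n$, draw a fresh $k\times N$ matrix $\Omega_j$ with independent $\mathcal N(0,1/k)$ entries, and put $\Phi_j=\Omega_jq(B_j)$. Let $T^{(j)}$ be the filter of Lemma 3.3 for $X=\Phi_j^T\Phi_j$. Set

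$$
G_j=G(T^{(j)}),\qquad B_{j+1}=B_j+G_j/(\nu^2P).
$$

By (A.1), $0\preceq B_j\preceq n\,\mathrm{Id}$. The output is the average $\overline T$ of the $T^{(j)}$, which is always a filter.

*Analysis.* Consider the event that, at every step, $\Omega_j$ preserves squared norms up to a factor in $[0.9,1.1]$ on the range of each $q(B_j)A_i$ and on each column of $q(B_j)$. These are $2Nn$ subspaces of dimension at most $P$, each determined before the corresponding $\Omega_j$ is drawn.

The singular values of a standard Gaussian $k\times r$ matrix with $k\ge r$ lie within $\sqrt r+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ [11, Theorem II.13]. So some $k=O(P+\log N)$ makes the event fail with probability at most $1/P$. On the event, (A.2) and Lemma 3.3 give

$$
\langle e^{B_j},G_j\rangle\le\frac{\langle\Phi_j^T\Phi_j,G_j\rangle}{0.81}\le\frac{4\nu^2\|\Phi_j\|^2}{0.81}\le6\nu^2\operatorname{tr}e^{B_j}.
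$$

The Golden–Thompson inequality, together with $e^Z\preceq\mathrm{Id}+2Z$ for $0\preceq Z\preceq\mathrm{Id}$, now yields

$$
\operatorname{tr}e^{B_{j+1}}\le(1+12/P)\operatorname{tr}e^{B_j}.
$$

Thus $\|B_{n+1}\|_2\le\ln N+12n/P$, and by convexity

$$
\|G(\overline T)\|_2\le\frac{\nu^2P}n\|B_{n+1}\|_2\le13\nu^2 .
$$

Outside the event we use (A.1). Altogether $\mathbb E\|G(\overline T)\|_2\le14\nu^2$.

*Cost.* The matrix $B_j$ has the form $\sum_iA_iM_iA_i^T$, where the $M_i$ have order at most $P$. To apply it to $x$, compute all $a_c^Tx$, multiply by each $M_i$, add up the coefficients of each $a_c$, and form the resulting linear combination. This takes $O(NP^2)$ operations.

Computing $\Phi_j$ takes $10nk$ such products. The vectors $\Phi_ja_c$, the Gram matrices, and the inverse Cholesky factors take a further $O(NP^2k+NP^3)$ operations. Over $n$ steps, the total is $O(n^2kNP^2)=O(NP^5\log^3N)$. ∎

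## Appendix B. Proof of Theorem 5.2

*A random member of $\mathcal K_1$.* Let $M_l$ be the orthogonal projector onto the vectors that are constant on the clusters of level $l$, and put

$$
H_0=\sum_{l=1}^L(-1)^l(2M_{l-1}-M_l).
$$

Each admissible block of $H_0$ of order $n$ equals $\pm\mathbf 1\mathbf 1^T/n$, and the dense blocks vanish. Set $M_{-1}=0$. On the range of $M_k-M_{k-1}$, the matrix $2M_{l-1}-M_l$ acts as $0$, $-1$ or $1$ according as $l<k$, $l=k$ or $l>k$. It vanishes on the kernel of $M_L$. Hence $\|H_0\|_2\le2$.

Let $x$ and $y$ be independent and uniform on $[1,2]^N$, and set

$$
\widetilde H=\tfrac1{32}\operatorname{diag}(x)\,H_0\operatorname{diag}(y).
$$

Then $\|\widetilde H\|_2\le1/4$. A block $b=I\times J$ of order $n$ equals $\pm x_Iy_J^T/(32n)$ and has norm at most $1/8$.

*The probability of a code word.* Let $z_b\in\mathbb R^{D_b}$, with $D_b=2n-2$, consist of the first $n-1$ row sums and the first $n-1$ column sums of $32\widetilde H_b$. Up to a fixed sign, its entries are $x_i\bar y$ and $y_j\bar x$, where $\bar x,\bar y\in[1,2]$ are the means of $x_I$ and $y_J$.

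The first $n-1$ entries of $x_I$ and of $y_J$, together with $\bar x$ and $\bar y$, have joint density at most $n^2$. The change of variables to $(z_b,\bar x,\bar y)$ has Jacobian $(\bar x\bar y)^{n-1}\ge1$. Integrating out the means shows that $z_b$ has density at most $n^2\le2^{D_b}$.

Call the set of pairs in $[1,2]^{2n}$ that produce the same word as $(x_I,y_J)$ the *cell* of the block. Let $\varrho_b$ be the diameter of its image under $z_b$. A ball of radius $\varrho$ in $\mathbb R^D$ has volume at most $(2\pi e\varrho^2/D)^{D/2}$. So the observed word has probability at most

$$
(8\pi e\varrho_b^2/D_b)^{D_b/2}. \tag{B.1}
$$

*The cells are small.* Fix $x$ and $y$. In each cell choose a pair whose image is at distance at least $\varrho_b/3$ from $z_b$. Let $\Delta_b$ be the resulting change in block $b$, extended by zero.

We claim that adding any subset of the $\Delta_b$ to $\widetilde H$ gives a member of $\mathcal K_1$. All these matrices have the same code. If one of them lies in $\mathcal K_1$, it is within $2\lambda$ of $\widetilde H$, so its norm is at most $3/4$. Adding one more $\Delta_b$ changes the norm by at most $1/4$. The claim follows by induction on the size of the subset.

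Every signed sum $\sum_b\pm\Delta_b$ is a difference of two of these matrices, and so has spectral norm at most $2\lambda$. Averaging over the signs gives

$$
\sum_b\big(\|\Delta_b\mathbf 1\|^2+\|\Delta_b^T\mathbf 1\|^2\big)\le8\lambda^2N .
$$

Therefore

$$
8\pi e\sum_b\varrho_b^2\le8\pi e\cdot9\cdot32^2\cdot8\,\lambda^2N\le2^{24}\lambda^2N. \tag{B.2}
$$

*Counting bits.* The expected length of a prefix-free code is at least the entropy of its word [9]. Put $D=\sum_bD_b$. By (B.1), Jensen's inequality and (B.2), the expected total length is at least

$$
\mathbb E\sum_b\frac{D_b}2\log_2\frac{D_b}{8\pi e\varrho_b^2}\ \ge\ \frac D2\log_2\frac{D}{2^{24}\lambda^2N}.
$$

Every block has order $n\ge2$, so $D\ge NL$. There are at most $N$ blocks, so $D\ge S-2N$. These two inequalities give the stated bound when it is positive, and otherwise there is nothing to prove. ∎
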